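# On the Largest Curvature of a Generalized Elastic Net when $p\gg n$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Elastic Net replaces the Gram matrix in the Lasso criterion by a positive definite matrix $W$. Liu and Jia proved that it keeps the $\ell_2$ error rate of the Lasso when the resulting curvature $\lambda_{\min}(W)$ is of order $\omega=\sqrt{\log p/n}$. We determine how far the curvature can be raised when $W$ is arbitrary. For normalized designs satisfying their restricted strong convexity condition, sub-Gaussian noise and a fixed $\ell_q$-ball with $0<q\le1$, the worst-case answer has exact order $\sqrt\omega\,\log(1/\omega)$. A semidefinite program attains this order on every such design. We construct designs, with $p$ superpolynomial in $n$, on which any larger order slows the rate, and we find the exact order of the slower rate. The lower bound concerns tuning that does not use the response and estimates whose $\ell_1$-norm is at most three times that of the true parameter. The analysis of Liu and Jia always guarantees the latter property.

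*Key words and phrases:* Elastic Net; Lasso; lower bound; restricted strong convexity; semidefinite relaxation

## 1. Introduction

With more predictors than observations, the least squares loss is flat in most directions. The theory of the Lasso therefore uses curvature only along nearly sparse vectors (Bickel, Ritov and Tsybakov (2009), Negahban et al. (2009)). The Elastic Net of Zou and Hastie (2005) supplies curvature in every direction, at the price of a bias. Bunea (2008), Hebiri and van de Geer (2011), and Liu and Jia control this bias by keeping the quadratic penalty small. Liu and Jia conclude that the ridge parameter should be of no larger order than the $\ell_1$ parameter, so that little curvature is gained.

Their general error bound, however, holds for any nonnegative definite matrix in place of the Gram matrix. Other replacements have been used by Witten and Tibshirani (2009) and Datta and Zou (2017). In this paper we ask how much curvature the best replacement can provide. We show that curvature $\theta$ can always be obtained at a cost quadratic in $\theta$, divided by a squared logarithm. Our main result is an example showing that both the exponent and the logarithm are exact.

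Consider the model
$$Y=X\beta^*+\epsilon,$$
with a deterministic design $X\in\mathbb R^{n\times p}$. Write
$$G=\frac1nX^TX,\qquad \omega=\sqrt{\frac{\log p}{n}},\qquad L=\log(1/\omega),$$
and assume $0<\omega<1$ throughout.

**Definition 1.** *For $0<q\le1$, let $\Theta=\{\beta:\sum_j|\beta_j|^q\le R_q\}$ and $M=R_q^{1/q}$. For $q=0$, given $M>0$ and a positive integer $R_0=s$, let $\Theta$ consist of the $s$-sparse vectors with $\|\beta\|_1\le M$.*

In both cases $\Theta$ contains every $Me_j$ and lies in the $\ell_1$-ball of radius $M$. For a symmetric positive definite $W$ and $\lambda\ge0$, the *generalized Elastic Net* is
$$\hat\beta=\operatorname*{argmin}_\beta\Big\{\beta^TW\beta-\frac2nY^TX\beta+\lambda\|\beta\|_1\Big\}.\tag{1.1}$$
We call $\lambda_{\min}(W)$ its *curvature*. The pair $(W,\lambda)$ may depend on $X$, $\Theta$ and the noise level, but not on $Y$.

The naive Elastic Net has $W=G+\lambda_2I$, and the rescaled one has $W=(G+\lambda_2I)/(1+\lambda_2)$. We do not require $W\succeq G$, so (1.1) need not be least squares with a convex penalty. Lower bounds for convex penalties or for the Lasso, such as those of Bellec (2018) and Pathak and Ma (2024), thus do not answer our question.

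Section 2 gives matching bounds on how far $G$ must be moved to reach a given curvature. Section 3 turns these into bounds on the estimation error under exact and weak sparsity. Section 4 concludes, and the Appendix contains the proofs.

## 2. General Curvature Bounds

For a matrix $C$, put $\|C\|_{\max}=\max_{i,j}|C_{ij}|$ and $\|C\|_1=\sum_{i,j}|C_{ij}|$.

### 2.1. Review of known results

We use the three conditions under which Liu and Jia study $\ell_q$-balls.

- **(C1)** $G_{jj}\le1$ for all $j$.
- **(C2)** $P(|\langle u,\epsilon\rangle|\ge t)\le2e^{-t^2/(2\sigma^2)}$ for all unit vectors $u$ and $t>0$, where $\sigma>0$.
- **(C3)** $\|Xv\|_2/\sqrt n\ge\sqrt{\kappa_1}\|v\|_2-\sqrt{\kappa_2}\,\omega\|v\|_1$ for all $v$, where $\kappa_1,\kappa_2>0$.

By (C1), (C2) and a union bound, $\xi=X^T\epsilon/n$ satisfies
$$\|\xi\|_\infty\le2\sigma\omega\tag{2.1}$$
with probability at least $1-2/p$.

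Proposition 1 of Liu and Jia requires $\lambda>0$ and
$$\lambda\ge4\|(W-G)\beta^*-\xi\|_\infty.\tag{2.2}$$
The supremum of $\|(W-G)\beta^*\|_\infty$ over $\Theta$ is $M\|W-G\|_{\max}$. The entrywise distance from $G$ therefore measures the cost of using $W$. When $p>n$, the naive Elastic Net pays distance $\theta$ for curvature $\theta$.

Van de Geer and Bühlmann (2009, Section 10.1) showed that a Gram matrix has good restricted eigenvalues if it is entrywise close to a matrix with large curvature. Our question asks for the best converse.

### 2.2. Generalized Elastic Net

**Theorem 1.** *Suppose (C3) holds and $0<\theta\le\kappa_1/8$. There is a symmetric $W\succeq\theta I$ with*
$$\|W-G\|_{\max}\le\delta(\theta):=\frac{256\,\theta^2}{\kappa_1L^2}+98\,\kappa_2\,\omega^{3/2}.$$

Such a matrix is found by minimizing $\|W-G\|_{\max}$ subject to $W\succeq\theta I$, which is a semidefinite program.

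The square, without the logarithm, has a simple explanation. Put $X_0=X/\sqrt n$. By (C3) and convex separation, there are vectors $u_j$ with
$$\|u_j\|_2\le\kappa_1^{-1/2},\qquad \|X_0^Tu_j-e_j\|_\infty\le\omega\sqrt{\kappa_2/\kappa_1}.$$
These form an approximate inverse $U=(u_1,\dots,u_p)$, as in Javanmard and Montanari (2014). The matrix
$$W=(X_0-\theta U/2)^T(X_0-\theta U/2)+\theta I$$
then has $\|W-G\|_{\max}\le\theta\omega\sqrt{\kappa_2/\kappa_1}+\theta^2/(4\kappa_1)$. Correcting the design cancels the ridge to first order.

One might hope to cancel higher orders as well. The next theorem rules this out.

**Theorem 2.** *There are absolute constants $c_0,C>0$ with the following property. If $0<\omega_0\le c_0$ and $\omega_0^{3/4}\le\theta\le1$, there is a design with*
$$p>n,\qquad \omega_0/2\le\omega\le\omega_0,\qquad \log p\le CL^3/\theta$$
*that satisfies (C1) and (C3) with $\kappa_1=10^{-6}$ and $\kappa_2=100$, and on which every symmetric $W$ obeys*
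$$\lambda_{\min}(W)\le\frac\theta2+\frac{CL^2}{\theta}\|W-G\|_{\max}.$$
*In particular, $W\succeq\theta I$ implies $\|W-G\|_{\max}\ge\theta^2/(2CL^2)$.*

For these values of $\kappa_1,\kappa_2$, the worst-case distance therefore has exact order $\theta^2/L^2$ throughout the range $\omega^{3/4}L\le\theta\le\kappa_1/8$.

**Remark.** The proofs go through the relaxation
$$\min\{\operatorname{tr}(GZ):Z\succeq0,\ \operatorname{tr}Z=1,\ \|Z\|_1\le k\}.\tag{2.3}$$
This is the minimization version of the program of d'Aspremont et al. (2007). Chan, Papailiopoulos and Rubinstein (2016) gave a gap in objective value for the maximization version. Here we obtain a sharp exponential gap in sparsity.

Fix $\kappa_1,\kappa_2$ and let $\omega$ be small. Condition (C3) bounds sparse eigenvalues below up to sparsity of order $\omega^{-2}=e^{2L}$. Theorem 1 with $\theta=\kappa_1/8$ shows that (2.3) is at least $\kappa_1/16$ for $k\le L^2/128$. On the design of Theorem 2, inequalities (A.6) and (A.8) show that (2.3) is at most $\theta$ already for $k=CL^2/\theta$.

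## 3. Convergence Rates under Sparsity Assumptions

The standard Lasso argument converts Theorem 1 into an error bound.

**Proposition 1.** *Assume (C1)–(C3) and $\beta^*\in\Theta$. Let $W$ be positive definite with $\|W-G\|_{\max}\le\delta$, and take $\lambda=8\sigma\omega+12M\delta$. If $256\kappa_2\omega^2R_q(\lambda/\kappa_1)^{-q}\le\kappa_1$, then with probability at least $1-2/p$,*
$$\|\hat\beta\|_1\le3\|\beta^*\|_1\tag{3.1}$$
*and*
$$\|\hat\beta-\beta^*\|_2\le8\sqrt{R_q}\,(\lambda/\kappa_1)^{1-q/2}.$$

Theorem 2 limits what can be proved from (2.2), but an estimator could perform well without satisfying (2.2). The next result bounds the error itself, for every $\lambda$.

**Theorem 3.** *The design in Theorem 2 can be chosen so that the following also holds. Let $\Theta$ be as in Definition 1 and put $t=10^{-8}M\theta^2/L^2$. Assume (C2) with $\sigma\omega\le t$, and if $q=0$ assume $st\le M$. For every pair $(W,\lambda)$ with $W\succeq\theta I$, there is $\beta^*\in\Theta$ such that, with probability at least $1-2/p$, either (3.1) fails or*
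$$\|\hat\beta-\beta^*\|_2\ge\tfrac12\sqrt{R_q}\;t^{1-q/2}.$$

Condition (2.2) implies (3.1), as the proof of Proposition 1 shows. When (3.1) fails, the $\ell_1$ error is more than twice that of the zero estimator.

For the rest of this section, fix $q,M,\sigma,\kappa_1,\kappa_2$ and consider sequences of designs with $p>n$ and $\omega\to0$.

**Definition 2.** *A sequence of pairs $(W,\lambda)$ has rate $\rho$ if there is a constant $K$ such that eventually, for each $\beta^*\in\Theta$, the inequalities (3.1) and $\|\hat\beta-\beta^*\|_2\le K\rho$ hold together with probability at least $1/2$.*

In part (b) of each corollary below, $\kappa_1,\kappa_2$ are those of Theorem 2, and the sequence $\omega$ can be prescribed up to a factor of two.

### Exact sparsity

**Corollary 1.** *Let $q=0$ and $s\omega\to0$.*

*(a) If $\theta=O(\sqrt\omega L)$, then on any designs satisfying (C1) and (C3), some pairs with curvature at least $\theta$ have the Lasso rate $\sqrt s\,\omega$ under (C2).*

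*(b) If $\theta/(\sqrt\omega L)\to\infty$, there are such designs on which no pairs with curvature at least $\theta$ have this rate.*

### Weak sparsity

**Corollary 2.** *Let $0<q\le1$ and $0<\theta\le\kappa_1/8$.*

*(a) On any designs satisfying (C1) and (C3), some pairs with curvature at least $\theta$ have, under (C2), the rate*
$$\Big(\omega+\frac{\theta^2}{L^2}\Big)^{1-q/2}.\tag{3.2}$$

*(b) If $\theta/(\sqrt\omega L)\to\infty$, there are such designs on which no pairs with curvature at least $\theta$ have a rate of smaller order than (3.2).*

Thus the largest curvature that is always compatible with the Lasso rate has order
$$\Big(\frac{\log p}{n}\Big)^{1/4}\log\frac{n}{\log p}.$$

**Remarks.** The two classical Elastic Nets do not reach this order when $\lambda$ is above the noise level. Suppose the first column of $X$ is orthogonal to the others, $G_{11}=1/2$, $\beta^*=Me_1$ and $\lambda\ge4\sigma\omega$. On the event (2.1), both estimators have $\hat\beta_1\le M/(2W_{11})$, so their error is at least $M\lambda_2/(1+2\lambda_2)$. They therefore need $\lambda_2=O(\sqrt{R_q}\,\omega^{1-q/2})$, which is $o(\sqrt\omega L)$ in both corollaries.

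Corollary 2 also gives the price of constant curvature. The worst-case rate is then $L^{-(2-q)}$. Consistency remains possible, but only at a logarithmic speed.

## 4. Conclusion

Under the conditions of Liu and Jia, the curvature of the Elastic Net can be raised from order $\omega$ to order $\sqrt\omega\log(1/\omega)$ without changing its error rate, provided the matrix $W$ is chosen suitably. Among estimators (1.1) that satisfy (3.1), no larger order works for all designs. Beyond this threshold, (3.2) gives the exact worst-case trade-off on $\ell_q$-balls with $0<q\le1$.

Our examples have $\log p=n^{1/5+o(1)}$ at the threshold, and $\log p$ of order $\log^3n$ for constant curvature. We do not know whether the threshold is the same when $p$ is polynomial in $n$, or whether (3.1) can be dropped from the lower bound.

## Appendix: Proofs

### Proof of Theorem 1

By the minimax theorem, with $W$ ranging over symmetric matrices,
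$$\max_{\|W-G\|_{\max}\le\delta}\lambda_{\min}(W)=\min_{Z\succeq0,\ \operatorname{tr}Z=1}\{\operatorname{tr}(GZ)+\delta\|Z\|_1\}.\tag{A.1}$$
Fix a feasible $Z$ and discard its zero rows and columns. We extract from $Z$ vectors to which (C3) applies. Chebyshev polynomials provide a quadratic gain, as in Nisan and Szegedy (1994).

Let $r=\lceil L/8\rceil$, let $T_i$ be the Chebyshev polynomials, and put
$$Q_i(y)=\tfrac12\{T_i(1-2y)-T_{i+1}(1-2y)\},\qquad \psi(y)=\frac1r\sum_{i=0}^{r-1}Q_i(y)^2.$$
The three-term recurrence shows that the absolute coefficients of $T_i(1-2y)$ sum to at most $7^i$. Those of each $Q_i$ with $i<r$ therefore sum to at most $7^r$.

For $y=\sin^2\varphi$ with $0<\varphi\le\pi/4$, we have $Q_i(y)=\sin\varphi\,\sin((2i+1)\varphi)$. Hence
$$\frac{\psi(y)}y=\frac1r\sum_{i=0}^{r-1}\sin^2((2i+1)\varphi)=\frac12-\frac{\sin4r\varphi}{4r\sin2\varphi}.$$
If $\varphi\ge\pi/(4r)$, then $\sin2\varphi\ge1/r$, and this ratio is at least $1/4$. Otherwise the inequality $\sin x\ge2x/\pi$ on $[0,\pi/2]$ shows that it is at least $4r^2y/\pi^2$. So for $0\le y\le1/2$ and $0<\alpha\le1$,
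$$y\ge\psi(y)\ge\frac14\min(y,r^2y^2)\ge\frac14\Big(\alpha y-\frac{\alpha^2}{4r^2}\Big).\tag{A.2}$$

Let $D$ be diagonal with $D_{jj}=2\sum_l|Z_{jl}|$, and set $H=D^{-1/2}ZD^{-1/2}$. Diagonal dominance gives $0\preceq H\preceq I/2$. Define
$$v_{ij}=D^{1/2}Q_i(H)e_j=Q_i(ZD^{-1})D^{1/2}e_j.$$
The columns of $ZD^{-1}$ have $\ell_1$-norm $1/2$, so $\|v_{ij}\|_1^2\le49^rD_{jj}$. Since $\operatorname{tr}(DH)=1$ and $\operatorname{tr}D=2\|Z\|_1$, (A.2) gives
$$\frac1r\sum_{i,j}v_{ij}v_{ij}^T\preceq Z,\qquad \frac1r\sum_{i,j}\|v_{ij}\|_2^2\ge\frac\alpha4-\frac{\alpha^2\|Z\|_1}{8r^2}.$$

Condition (C3) implies $v^TGv\ge\frac{\kappa_1}2\|v\|_2^2-\kappa_2\omega^2\|v\|_1^2$. Applying it to each $v_{ij}$,
$$\operatorname{tr}(GZ)\ge\frac{\kappa_1\alpha}8-\Big(\frac{\kappa_1\alpha^2}{16r^2}+2\cdot49^r\kappa_2\omega^2\Big)\|Z\|_1.$$
Take $\alpha=8\theta/\kappa_1$. As $r\ge L/8$ and $49^r\le49\omega^{-1/2}$, the bracket is at most $\delta(\theta)$. The theorem follows from (A.1). ∎

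### Proof of Theorem 2

We construct a covariance matrix $\Sigma$ that is large on all nearly sparse vectors, together with a matrix $Z\succeq0$ for which both $\|Z\|_1$ and $\Sigma Z$ are small. We then sample the design from a multiple of $\Sigma$.

The construction uses the fact that $(u-1)(u-2)$ is nonnegative on the integers but not on the real line. Such quadratics underlie the sum-of-squares degree bounds of Grigoriev (2001) and Lee et al. (2016). Here the quadratic appears as a determinant. Throughout, $c_0$ is sufficiently small.

**Step 1: the covariance matrix.** Set
$$r=\lceil2\log_2(1/\omega_0)\rceil,\quad h=\lceil48/\theta\rceil,\quad m=32hr^2,\quad N=2^rm^4,\quad V=[N]^m,$$
where $[N]=\{1,\dots,N\}$. Index the predictors by $\{0,1,\dots,m\}\times V$, so that $p=(m+1)|V|$, and let $n=\lceil2^r\log p\rceil$. Then
$$2^{-r-1}\le\omega^2\le2^{-r},\qquad r\le3L,\qquad m\le15000L^2/\theta.\tag{A.3}$$
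The assertions about $p$ and $\omega$ follow.

For $x,y\in V$, let $\operatorname{Diff}(x,y)=\{i:x_i\ne y_i\}$. For $A\subseteq[m]$, define
$$K_A(x,y)=\mathbb 1\{\operatorname{Diff}(x,y)\subseteq A\}.$$
An *$A$-cell* is a class of points that agree outside $A$. The quadratic form of $K_A$ is the sum of the squared totals over the $A$-cells.

Let $u_j=h(2j-1)^2$ for $1\le j\le r$, and let $\mathcal U=\{1,2,u_1,\dots,u_r\}$. Note that $u_j\le m/8$ and $\sum_j1/u_j\le1.24/h$.

In $\mathbb R^{m+1}$, with coordinates $0,\dots,m$, write $1_A$ for the indicator of $A$ and $v_A=(\sqrt m/|A|)1_A$. Put $c_1=2$ and $c_2=3/2$. For $|A|=u\in\mathcal U$, define
$$g_A=\begin{cases}(c_ue_0+v_A)(c_ue_0+v_A)^T,&u=1,2,\\ e_0e_0^T+v_Av_A^T,&\text{otherwise}.\end{cases}$$
With $J=\operatorname{diag}(0,1,\dots,1)\otimes I$ and Avg denoting the uniform average, set
$$\Sigma=J+\sum_{u\in\mathcal U}u^{-2}\operatorname*{Avg}_{|A|=u}g_A\otimes K_A.$$
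This matrix is positive semidefinite. Its diagonal entries are $4+9/16+\sum_ju_j^{-2}$ in block $0$ and $1+\sum_{u\in\mathcal U}u^{-3}$ in the other blocks. All are at most $5$.

**Step 2: restricted strong convexity.** We prove that every $f=(f_0,\dots,f_m)\in\mathbb R^p$ satisfies
$$\|f\|_2\le41\sqrt{f^T\Sigma f}+2\cdot2^{-r/2}\|f\|_1.\tag{A.4}$$
The idea is to recover each large entry of $f_0$ by extrapolating cell totals to $|A|=0$, using different cells for different entries.

*Separating the large entries.* Let $\mathcal T\subset V$ index the $2^r$ entries of $f_0$ that are largest in absolute value. We use the halving argument known from witness sets (see Kushilevitz et al. (1996)).

Choose a coordinate on which the current points do not all agree, and keep the points having its least frequent occurring value. After at most $r$ such steps, one point $x$ remains. Let $I_x$ be the set of coordinates used. Remove $x$ and start again with the rest of $\mathcal T$.

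Any two distinct points $x,y\in\mathcal T$ then differ somewhere in $I_x\cup I_y$. Consequently, for each $A$, the points $x\in\mathcal T$ with $A\cap I_x=\emptyset$ lie in distinct $A$-cells.

Fix $x\in\mathcal T$, and put $m'=m-|I_x|\ge m/2$. For $u\in\mathcal U$, let $\pi_u$ be the probability that a uniform $u$-subset of $[m]$ avoids $I_x$. Then
$$\pi_u\ge(1-2u/m)^r\ge e^{-u/(8hr)}.$$
In particular, $\pi_1,\pi_2\ge e^{-1/8}$ and $\pi_{u_j}\ge e^{-1/8}e^{-j(j-1)/(2r)}$.

*Extrapolation weights.* For $a\in\{1,2\}$, let $w_{a,u}$ be the Lagrange weights that evaluate a polynomial of degree at most $r$ at zero from the nodes $\mathcal U_a=\{a,u_1,\dots,u_r\}$. Explicitly,
$$w_{a,a}=\prod_j(1-a/u_j)^{-1},\qquad w_{a,u_j}=-\frac{a}{u_j-a}\,\ell_j,\qquad \ell_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j}.$$
Using $(2i-1)^2-(2j-1)^2=4(i-j)(i+j-1)$, we obtain
$$|\ell_j|=\frac{((2r-1)!!)^2}{(2j-1)4^{r-1}(r-j)!\,(r+j-1)!}=\frac{|\ell_1|}{2j-1}\prod_{i=1}^{j-1}\Big(1-\frac j{r+i}\Big).$$
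Also $|\ell_1|\le\{1-\sum_{i\ge2}(2i-1)^{-2}\}^{-1}\le4/3$. Since $h\ge48$, it follows that
$$|w_{a,a}|\le1.1,\qquad |w_{a,u_j}|\le\frac{3e^{-j(j-1)/(2r)}}{(2j-1)u_j}.$$
Therefore
$$\sum_{u\in\mathcal U_a}|w_{a,u}|\le2,\qquad \sum_{u\in\mathcal U_a}\frac{w_{a,u}^2u^2}{\pi_u}\le e^{1/8}\Big(4.84+\frac{9\pi^2}8\Big)\le20.\tag{A.5}$$

*Recovering $f_0(x)$.* For $|A|=u\in\mathcal U$, put
$$\phi_A=K_Af_0,\qquad \chi_A=\frac{\sqrt m}u\sum_{i\in A}K_Af_i.$$
Both functions are constant on $A$-cells. Let $F_0(u)$ and $F_1(u)$ be the averages of $\phi_A(x)$ and $\chi_A(x)$ over the $u$-sets $A$ that avoid $I_x$. Write $(u)_d=u(u-1)\cdots(u-d+1)$.

- The coefficient of $f_0(y)$ in $F_0(u)$ is zero if $\operatorname{Diff}(x,y)$ meets $I_x$. Otherwise it is $(u)_d/(m')_d$, where $d=|\operatorname{Diff}(x,y)|$.
- The coefficient of $f_i(y)$ in $F_1(u)$ is zero if $\operatorname{Diff}(x,y)\cup\{i\}$ meets $I_x$. Otherwise it is $\sqrt m\,(u)_d/(u\,(m')_d)$, where $d=|\operatorname{Diff}(x,y)\cup\{i\}|\ge1$.

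Keeping only the terms with $d\le r$ gives polynomials $\tilde F_0,\tilde F_1$ of degree at most $r$, with $\tilde F_0(0)=f_0(x)$. At $u\in\mathcal U$, each discarded coefficient is at most $4^{-r}$, because $u/m'\le1/4$ and $\sqrt m\le m'$.

By (A.5), the quantity
$$\Lambda_a(x)=\sum_{u\in\mathcal U_a}w_{a,u}\{c_aF_0(u)+F_1(u)\}$$
is within $4\cdot4^{-r}\|f\|_1$ of $c_af_0(x)+\tilde F_1(0)$. Since $c_1-c_2=1/2$,
$$|f_0(x)|\le2|\Lambda_1(x)|+2|\Lambda_2(x)|+16\cdot4^{-r}\|f\|_1.$$

*Summing over $x$.* Let $E_A=(c_u\phi_A+\chi_A)^2$ if $|A|=u\le2$, and $E_A=\phi_A^2+\chi_A^2$ otherwise. Summing $E_A$ over one point from each $A$-cell gives $f^T(g_A\otimes K_A)f$.

For $|A|\in\mathcal U_a$ we have $(c_a\phi_A+\chi_A)^2\le5E_A$. Cauchy–Schwarz, Jensen's inequality and (A.5) now give
$$\Lambda_a(x)^2\le100\sum_{u\in\mathcal U}u^{-2}\operatorname*{Avg}_{|A|=u}\mathbb 1\{A\cap I_x=\emptyset\}E_A(x).$$
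When we sum over $x\in\mathcal T$, each $A$-cell is counted at most once. Hence $\sum_{x\in\mathcal T}\Lambda_a(x)^2\le100f^T\Sigma f$.

The $\ell_2$-norm of $f_0$ on $\mathcal T$ is thus at most $40\sqrt{f^T\Sigma f}+16\cdot2^{-3r/2}\|f\|_1$. Off $\mathcal T$ it is at most $2^{-r/2}\|f\|_1$. Finally, $\sum_{i\ge1}\|f_i\|_2^2=f^TJf\le f^T\Sigma f$. Since $r\ge4$, this proves (A.4).

**Step 3: the dual matrix.** The matrices $P_i=K_{\{i\}}/N$ are commuting orthogonal projections. Their joint spectral projections are
$$\Pi_A=\prod_{i\in A}P_i\prod_{i\notin A}(I-P_i).$$
Define $Z=\sum_{A\subseteq[m]}z_A\otimes\Pi_A$, where
$$z_A=(2+|A|)e_0e_0^T-\frac6{\sqrt m}(e_01_A^T+1_Ae_0^T)+\frac6m\{1_A1_A^T+\operatorname{diag}(1_A)\}.$$

We have $z_\emptyset=2e_0e_0^T$. For $|A|=u\ge1$ and $b\in\mathbb R^{m+1}$, put $\gamma=1_A^Tb/\sqrt m$. Cauchy–Schwarz gives
$$b^Tz_Ab\ge(2+u)b_0^2-12b_0\gamma+6(1+1/u)\gamma^2.$$
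The form on the right has determinant $6(u-1)(u-2)/u\ge0$. So every $z_A$ is positive semidefinite, and so is $Z$.

For $i,j\ge1$, the blocks of $Z$ are
$$Z_{00}=2I+\sum_iP_i,\qquad Z_{0i}=-\frac6{\sqrt m}P_i,\qquad Z_{ij}=\frac6m(P_iP_j+\mathbb 1\{i=j\}P_i).$$
Each $P_i$ and $P_iP_j$ is a stochastic matrix. Hence
$$\operatorname{tr}Z\ge2|V|,\qquad \|Z\|_1=(7m+12\sqrt m+8)|V|\le10m|V|.\tag{A.6}$$

For a matrix $C$, write $\nu(C)=\sum_j\|Ce_j\|_\infty$. This is a norm, with $\operatorname{tr}C\le\nu(C)$ and $\nu(CZ)\le\|C\|_{\max}\|Z\|_1$. We claim that
$$\nu(\Sigma Z)\le5|V|/h.\tag{A.7}$$

Let $K'_A=N^{|A|}\Pi_A$. Its entries are $\prod_{i\notin A}(\mathbb 1\{x_i=y_i\}-1/N)$. They are bounded by one in absolute value and differ from those of $K_A$ by at most $m/N$. Let $\Sigma'$ be obtained from $\Sigma-J$ by replacing each $K_A$ with $K_A'$. Since $2|g_A(i,j)|\le g_A(i,i)+g_A(j,j)$, we have $\|\Sigma-J-\Sigma'\|_{\max}\le5m/N$. The block formulas give $\|JZ\|_{\max}\le1/N$. Therefore
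$$\nu((\Sigma-\Sigma')Z)\le(50m^2+m+1)|V|/N\le|V|/h.$$

Orthogonality of the projections gives
$$\Sigma'Z=\sum_{u\in\mathcal U}u^{-2}\operatorname*{Avg}_{|A|=u}(g_Az_A)\otimes K'_A.$$
For $|A|=u$,
$$z_Ae_0=(2+u)e_0-\frac6{\sqrt m}1_A,\qquad z_Av_A=-6e_0+\frac6{\sqrt m}\Big(1+\frac1u\Big)1_A.$$
If $u=1$ or $2$, then $z_A(c_ue_0+v_A)=0$, so these terms vanish.

For the other $u\in\mathcal U$ and $i,j\ge1$, the averages of the absolute entries of $g_Az_A$ at $(0,0)$, $(i,0)$, $(0,j)$ and $(i,j)$ are at most
$$2+u,\qquad \frac6{\sqrt m},\qquad \frac{6u}{m^{3/2}},\qquad \frac{12}m,$$
respectively. The maximum is thus at most $2+u$ in column $0$, and at most $u/m$ in each of the other $m$ columns. It follows that
$$\nu(\Sigma'Z)\le|V|\sum_ju_j^{-2}(2+2u_j)\le4|V|/h,$$
which proves (A.7).

**Step 4: sampling the design.** Let $\Gamma=\Sigma/10$, and draw the rows of $X$ independently from $N(0,\Gamma)$. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-c'e^{-cn}$ for absolute constants $c,c'>0$,
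$$\|Xv\|_2/\sqrt n\ge\tfrac14\sqrt{v^T\Gamma v}-9\big(\max_j\Gamma_{jj}\big)^{1/2}\omega\|v\|_1\quad\text{for all }v.$$
Together with (A.3) and (A.4), this gives (C3) with the stated constants.

By Bernstein's inequality for products of Gaussian variables, there is an absolute $C_0$ such that, for each fixed $v$,
$$\|(G-\Gamma)v\|_\infty\le C_0\omega\sqrt{v^T\Gamma v}$$
with probability at least $1-2p^{-2}$. Apply this to the standard basis vectors, to the columns of $Z$, and to
$$a_k=\sum_{l=1}^ke_{(0,(l,\dots,l))},\qquad 1\le k\le N.$$
There are at most $3p$ such vectors, so we can fix a design for which all these inequalities and (C3) hold. Then $G_{jj}\le1/2+C_0\omega\le1$, which is (C1).

Using $v^T\Gamma v\le\|v\|_1\|\Gamma v\|_\infty$ and the arithmetic–geometric mean inequality on each column of $Z$,
$$\nu(GZ)\le2\nu(\Gamma Z)+C_0^2\omega^2\|Z\|_1\le2|V|/h.\tag{A.8}$$
The last step uses (A.6), (A.7) and $\omega^2mh=O(\omega_0^{1/2}L^2)$.

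We record one more property for Theorem 3. The entries of $\Gamma$ are at most $1/2$ in absolute value, and they vanish when the two points of $V$ differ in more than $m/8$ coordinates. Each point is within this distance of at most one constant word $(l,\dots,l)$. Thus $\|\Gamma a_k\|_\infty\le1/2$ and $a_k^T\Gamma a_k\le k/2$. Hence
$$\|Ga_k\|_\infty\le1\quad\text{whenever }k\le N\text{ and }2C_0^2\omega^2k\le1.\tag{A.9}$$

Finally, let $W$ be symmetric with $\lambda_{\min}(W)\ge0$, the other case being trivial. By (A.6) and (A.8),
$$2|V|\lambda_{\min}(W)\le\operatorname{tr}(WZ)\le2|V|/h+10m|V|\,\|W-G\|_{\max}.$$
Since $1/h\le\theta/2$, the theorem follows from (A.3). ∎

### Proof of Proposition 1

Work on the event (2.1), and put $\Delta=\hat\beta-\beta^*$. The optimality condition is
$$W\hat\beta=G\beta^*+\xi-\lambda\zeta/2,\qquad \zeta\in\partial\|\hat\beta\|_1.\tag{A.10}$$
Our choice of $\lambda$ satisfies (2.2). Since $\zeta^T\Delta\ge\|\hat\beta\|_1-\|\beta^*\|_1$, this gives
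$$0\le\Delta^TW\Delta\le\frac\lambda4\|\Delta\|_1+\frac\lambda2(\|\beta^*\|_1-\|\hat\beta\|_1).$$
The triangle inequality now yields (3.1).

It follows that $\|\xi-(W-G)\hat\beta\|_\infty\le2\sigma\omega+3M\delta=\lambda/4$. Using (A.10) again, for any index set $S$,
$$\Delta^TG\Delta+\frac\lambda4\|\Delta\|_1\le\frac\lambda2(\|\Delta\|_1+\|\beta^*\|_1-\|\hat\beta\|_1)\le\lambda(\|\Delta_S\|_1+\|\beta^*_{S^c}\|_1).$$

Take $\tau=\lambda/\kappa_1$, $k=R_q\tau^{-q}$ and $S=\{j:|\beta_j^*|>\tau\}$. Then $|S|\le k$ and $\|\beta^*_{S^c}\|_1\le k\tau$. We may assume $\|\Delta\|_2\ge\sqrt k\,\tau$, in which case the right side is at most $2\lambda\sqrt k\|\Delta\|_2$.

Hence $\|\Delta\|_1\le8\sqrt k\|\Delta\|_2$. By (C3) and $256\kappa_2\omega^2k\le\kappa_1$, we get $\Delta^TG\Delta\ge\kappa_1\|\Delta\|_2^2/4$. Therefore $\|\Delta\|_2\le8\sqrt k\,\tau$. ∎

### Proof of Theorem 3

We use the design and notation from the proof of Theorem 2. The assumptions give $1\le R_qt^{-q}\le M/t$, and so $\sqrt{R_q}\,t^{1-q/2}\le M$.

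The estimate depends on the data only through $G\beta^*+\xi$. Call an index $j$ *good* if, for $\beta^*=Me_j$, there is at least one vector $\xi$ satisfying (2.1) for which the resulting estimate $b_j$ obeys
$$\|b_j\|_1\le3M,\qquad \|b_j-Me_j\|_2\le M/2.$$
If some $j$ is not good, the theorem holds with $\beta^*=Me_j$. So suppose that all indices are good. We show that $\lambda$ must then be large.

Let $B$ be the matrix with columns $b_j$. By (A.10),
$$WB=MG+\Xi,\qquad \|\Xi\|_{\max}\le\lambda/2+2\sigma\omega.$$
Using $W\succeq\theta I$, $Z\succeq0$, (A.6) and (A.8),
$$\theta\operatorname{tr}(BZB^T)\le\operatorname{tr}\{B^T(MG+\Xi)Z\}\le3M|V|\Big(\frac{2M}h+10m\|\Xi\|_{\max}\Big).$$

For a bound in the other direction, let $Q=e_0e_0^T\otimes\Pi_\emptyset$. This is an orthogonal projection supported on the $|V|$ coordinates of block $0$. It satisfies $Z\succeq2Q$ and $\operatorname{tr}Q=(N-1)^m\ge(1-m/N)|V|$. In the Frobenius norm,
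$$\|BQ\|_F\ge M\|Q\|_F-\|(B-MI)Q\|_F\ge M\sqrt{|V|}\Big(\sqrt{1-m/N}-\frac12\Big).$$
Thus $\operatorname{tr}(BZB^T)\ge2\|BQ\|_F^2\ge M^2|V|/4$.

Combining the two bounds with $6/h\le\theta/8$ and (A.3),
$$\|\Xi\|_{\max}\ge\frac{M\theta}{240m}\ge5t.$$
Since $\sigma\omega\le t$, we conclude that $\lambda/2\ge3t$.

Now let $k=\lfloor R_qt^{-q}\rfloor$. We have $1\le k\le M/t\le10^8L^2\omega_0^{-3/2}$, so (A.9) applies when $c_0$ is small. Take $\beta^*=ta_k\in\Theta$. On the event (2.1),
$$\|G\beta^*+\xi\|_\infty\le3t\le\lambda/2,$$
and hence $\hat\beta=0$. The error is $t\sqrt k\ge\frac12\sqrt{R_q}\,t^{1-q/2}$. ∎

### Proof of Corollaries 1 and 2

For the parts (a), take $W$ from Theorem 1 and $\lambda=8\sigma\omega+12M\delta(\theta)$. Then $\lambda\ge8\sigma\omega$ and $\lambda=O(\omega+\theta^2/L^2)$. In both corollaries $\omega^2R_q\lambda^{-q}\to0$, so Proposition 1 applies and gives the stated rates.

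For Corollary 2(b), use the designs of Theorem 3. Since $t/\omega\to\infty$, its hypotheses eventually hold, and its lower bound has the order of (3.2).

For Corollary 1(b), first replace $\theta$ by $\min(\theta,1,L/\sqrt s)$. This only weakens the curvature requirement. Since $s\omega\to0$, we still have $\theta^2/(L^2\omega)\to\infty$, and now $st\le M$. Theorem 3 gives the lower bound $\frac12\sqrt s\,t$, which is of larger order than $\sqrt s\,\omega$. ∎

## References

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705–1732.

Bunea, F. (2008). Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* **2**, 1153–1194.

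Chan, S. O., Papailiopoulos, D. and Rubinstein, A. (2016). On the approximability of sparse PCA. In *Proc. COLT*. arXiv:1507.05950.

d'Aspremont, A., El Ghaoui, L., Jordan, M. I. and Lanckriet, G. R. G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Rev.* **49**, 434–448.

Datta, A. and Zou, H. (2017). CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.* **45**, 2400–2426.

Grigoriev, D. (2001). Complexity of Positivstellensatz proofs for the knapsack. *Comput. Complexity* **10**, 139–154.

Hebiri, M. and van de Geer, S. (2011). The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods. *Electron. J. Stat.* **5**, 1184–1226.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15**, 2869–2909.

Kushilevitz, E., Linial, N., Rabinovich, Y. and Saks, M. (1996). Witness sets for families of binary vectors. *J. Combin. Theory Ser. A* **73**, 376–380.

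Lee, T., Prakash, A., de Wolf, R. and Yuen, H. (2016). On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311.

Liu, H. and Jia, J. On $\ell_2$ error bounds of the Elastic Net when $p\gg n$. Manuscript, Peking University.

Negahban, S., Ravikumar, P., Wainwright, M. J. and Yu, B. (2009). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Adv. Neural Inf. Process. Syst.* **22**, 1348–1356.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4**, 301–313.

Pathak, R. and Ma, C. (2024). On the design-dependent suboptimality of the Lasso. arXiv:2402.00382.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* **11**, 2241–2259.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electron. J. Stat.* **3**, 1360–1392.

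Witten, D. M. and Tibshirani, R. (2009). Covariance-regularized regression and classification for high dimensional problems. *J. R. Statist. Soc. B* **71**, 615–636.

Zou, H. and Hastie, T. (2005). Regularization and variable selection via the elastic net. *J. R. Statist. Soc. B* **67**, 301–320.
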